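# A short proof of the free energy formula for the spherical random perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** OpenAI recently identified the limiting pressure of the spherical perceptron with Gaussian patterns, for every bounded continuous potential and every fixed positive density and inverse temperature. This paper gives a short, self-contained proof of that theorem. It uses no Ruelle cascades, limiting overlap arrays, ultrametricity or synchronization. Both bounds rest on one overlap estimate in finite dimension, proved by Gaussian integration by parts. The spherical entropy enters the lower bound as the cost of one extra pattern that confines the spin to a random hyperplane.

## 1 Introduction and statement

In the spherical perceptron, a unit vector is scored against a number of random patterns proportional to the dimension. The exponential growth rate of the partition function was determined in [18], through the asymptotic structure theory of Gibbs measures. The purpose of this paper is to reach the same theorem by elementary inequalities.

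Fix $\alpha,\beta>0$ and $\phi\in C_b(\mathbb R;\mathbb R)$. Set $f=\beta\phi$ and $M_N=\lfloor\alpha N\rfloor$. Let $\sigma_N$ be the uniform probability on the unit sphere of $\mathbb R^N$, and let $g^1,g^2,\dots$ be independent standard Gaussian vectors. The partition function and the pressure are
$$Z_N=\int\exp\Big(\sum_{a\le M_N}f(g^a\cdot x)\Big)\,d\sigma_N(x),\qquad p_N=\frac1N\log Z_N .$$
This is the model of [18], with the spin divided by $\sqrt N$.

Let $\mathcal U$ be the set of nondecreasing functions $m:[0,1]\to[0,1]$. For $m\in\mathcal U$ put
$$D_m(t)=\int_t^1m(s)\,ds,\qquad S(m)=\frac12\int_0^1\Big(\frac1{D_m(t)}-\frac1{1-t}\Big)dt\in[0,\infty],$$
$$V_f(m)=\sup_v\mathbb E\Big[f\Big(B_1+\int_0^1m(t)v_t\,dt\Big)-\frac12\int_0^1m(t)v_t^2\,dt\Big].$$
Here $B$ is a standard Brownian motion, and $v$ ranges over progressively measurable processes with $\mathbb E\int_0^1 mv^2<\infty$.

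**Theorem 1** ([18, Theorem 1]). *For all $\alpha,\beta>0$ and $\phi\in C_b(\mathbb R;\mathbb R)$,*
$$\lim_{N\to\infty}\mathbb Ep_N=P:=\inf_{m\in\mathcal U}\{\alpha V_{\beta\phi}(m)+S(m)\},$$
*and $p_N\to P$ in probability.*

**The problem and earlier proofs.** The model goes back to Gardner [10]. Her formula for nonnegative margins was proved by Shcherbina and Tirozzi [21]. The functional above was predicted by Györgyi and Reimann [13]; see also Montanari and Zhou [16]. Its entropy term is that of Crisanti and Sommers [9, 22].

The proof in [18] uses marked Ruelle cascades, the Ghirlanda–Guerra identities and Panchenko's ultrametricity theorem [20]. Its upper bound also needs synchronization and an exact spherical duality formula. Its lower bound adds a block of coordinates, identifies the covariance of the cavity field, and solves a self-consistency equation for it.

Chen and Mourrat [7] explain the Hamilton–Jacobi structure of the formula. They report two further manuscripts that obtain spherical formulas (their references 3 and 20). I know these only through that account, so my detailed comparisons are with [18]. Related bounds and replica-symmetric formulas appear in [5, 6].

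**Probabilistic methods and sources.** The nested means of Section 2, their tilted measures and the interpolation method are Guerra's [12]. The interpolation inside the potential is the one discussed in [7]. The upper bound uses Mourrat's contact-point argument [17], as [18] does. The lower bound telescopes increments as in Aizenman, Sims and Starr [1]; see [8] for the usual spherical version.

The idea that an auxiliary hierarchy can replace ultrametricity is not mine. For diluted models, [19] takes equally spaced exponents, shifts branching depths by one level, and obtains concentration on average over depths. Boursier and Mourrat [4, Section 5.3] prove concentration of level averages from the Brascamp–Lieb inequality and symmetry. Overlap concentration under Guerra's hierarchical field is proved in [14, Appendix A.3], under an invariance assumption on conditional means. Lemma 2 below is an estimate of this kind that needs no symmetry. Its second-moment calculation is a form of the first Ghirlanda–Guerra identity [11].

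Corollary 5 has a cascade counterpart in [6, Lemma 3.6]. The arguments for Lemma 3, for the summation by parts in Section 5, and for Section 8 follow [18]. They are given in full. No result on spin glasses is assumed.

**The obstacle and the main ideas.** The effect of a new pattern depends on the joint law of all overlaps. We attach a Gaussian field with $k$ levels to the spin. Two samples that separate after level $j$ then have a nearly deterministic overlap, for most $j$, provided the free energy has moderate curvature in the field strengths. The curvature is controlled at a contact point, which gives the upper bound. It is also controlled on average, which gives the lower bound.

Two geometric observations handle the sphere. To my knowledge they have not been used for this problem.

* The model in dimension $N-1$ is the model in dimension $N$ restricted to a random hyperplane. The restriction acts as one more pattern, whose value is $-S$. Thus a single estimate evaluates both the addition of a pattern and the loss of a dimension, and no cavity field has to be identified.
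* An explicit Legendre transform $\Phi$ satisfies $\Delta\Phi\le D_m(|\nabla\Phi|^2)+O(1/N)$. This inequality replaces the spherical duality formula.

**Proof structure.** Section 2 proves the overlap estimate, and Section 3 evaluates fresh patterns. Sections 4 and 5 give the upper bound. Sections 6 and 7 give the lower bound. Section 8 extends the result from smooth to bounded continuous potentials.

## 2 Nested means and overlap concentration

Call a function on $\mathbb R$ *regular* if it is smooth and bounded, with all derivatives bounded. Until Section 8, $f$ is regular. The symbol $\|\cdot\|$ denotes the supremum norm, and $G$ denotes a standard Gaussian variable.

Fix $k\ge2$ and put $\zeta_j=j/k$. A *quantile vector* is a sequence $0=q_0\le q_1\le\dots\le q_k=1$. Its trial function $m_q\in\mathcal U$ equals $\zeta_j$ on $[q_{j-1},q_j)$, with $m_q(1)=1$. For $1\le i\le k$ define
$$c_i(q)=1-\frac1k\sum_{j=i}^{k-1}q_j=\int_0^1\max\{\zeta_i,m_q(t)\}\,dt\in[1/k,1].\tag{1}$$
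For any $m\in\mathcal U$, the function $\min\{1,(\lfloor km\rfloor+1)/k\}$ agrees almost everywhere with some $m_q$. We call this $q$ the *rounding* of $m$. It satisfies $m\le m_q\le m+1/k$ almost everywhere.

### 2.1 The recursion and its tilted law

Consider $k$ independent blocks of random variables, called *levels*. Each consists of finitely many independent standard Gaussians. Level $k$ also contains an independent spin $x$ with law $\sigma_N$. **All patterns belong to level 1.** Let $\mathcal F_j$ be generated by the first $j$ levels, with $\mathcal F_0$ trivial.

For an energy $X$, define
$$X_k=X,\qquad X_{j-1}=\frac1{\zeta_j}\log\mathbb E\big[e^{\zeta_jX_j}\mid\mathcal F_{j-1}\big],\qquad\mathcal E(X)=X_0 .\tag{2}$$
Each step is monotone and commutes with the addition of constants. Hence a change of at most $b$ in $X$ changes every $X_j$ by at most $b$. Also, $\mathcal E$ is additive over energies that depend on disjoint sets of variables.

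The variables
$$\rho_j=\exp\sum_{l=1}^j\zeta_l(X_l-X_{l-1})=\exp\Big(\zeta_jX_j-\frac1k\sum_{l=0}^{j-1}X_l\Big)\tag{3}$$
form a martingale of mean one. Put $\rho=\rho_k$. Write $\langle\cdot\rangle$ and $\operatorname{Var}$ for mean and variance under $\rho\,d\mathbb P$. A subscript $j$ indicates conditioning on $\mathcal F_j$.

Let $\langle\cdot\rangle^{(j)}$ average over two samples from this law that share the first $j$ levels and are conditionally independent afterwards. A prime on a random variable marks the second sample. The pair has density $\rho\rho'/\rho_j$ relative to the same construction with $X=0$. For a bounded random vector $U$,
$$\langle U\cdot U'\rangle^{(j)}=\big\langle|\langle U\rangle_j|^2\big\rangle\quad\text{is nonnegative and nondecreasing in }j.\tag{4}$$

We differentiate only energies of the form
$$X=H+\sum_{i=1}^kr_i\,z_i\cdot x,\qquad r\in[0,\infty)^k.\tag{5}$$
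Here $z_i$ is a standard Gaussian vector in $\mathbb R^N$ at level $i$. The term $H$ does not involve $r$ or the $z_i$. It is a finite sum of regular functions of linear forms in the other Gaussians, with coefficients that are bounded functions of $x$. Every $X_j$ then has at most linear growth, and bounded first and second derivatives, in the Gaussian variables. This justifies all differentiations and integrations by parts below.

Let $\partial$ be a derivative in a parameter, or in a fixed direction among the Gaussians of levels at most $j$. For $l>j$, differentiating (2) gives
$$\partial X_{l-1}=\langle\partial X_l\rangle_{l-1},\qquad\partial^2X_{l-1}=\langle\partial^2X_l\rangle_{l-1}+\zeta_l\operatorname{Var}_{l-1}(\partial X_l).$$
Iterating, and using the orthogonality of martingale increments, we get
$$\partial X_j=\langle\partial X\rangle_j,\qquad\text{and}\qquad\partial^2X_j\ge\zeta_{j+1}\operatorname{Var}_j(\partial X)\quad\text{if }\partial^2X=0,\ j<k.\tag{6}$$
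By (3) and (6), integration by parts in a Gaussian coordinate $w$ of level $i$ reads
$$\langle wU\rangle=\Big\langle\partial_wU+U\Big(\partial_wX-\frac1k\sum_{j=i}^{k-1}\langle\partial_wX\rangle_j\Big)\Big\rangle.\tag{7}$$

### 2.2 The overlap estimate

For the energy (5), put
$$A(r)=\mathcal E(X),\qquad x_j=\langle x\rangle_j,\qquad\bar q_j=\langle|x_j|^2\rangle\quad(1\le j\le k).$$
With $\bar q_0=0$, (4) shows that $\bar q$ is a quantile vector. By (6) and (7),
$$\partial_{r_i}A=\langle z_i\cdot x\rangle=r_i\,c_i(\bar q)\in[0,r_i].\tag{8}$$
We measure the fluctuations of the overlap by
$$\varepsilon=\frac1k\sum_{j=1}^{k-1}\big\langle|x\cdot x'-\bar q_j|\big\rangle^{(j)} .$$

**Lemma 2** (Overlap concentration). *Suppose $r_i\ge k^3$ for all $i$, and write $\Delta A=\sum_i\partial_{r_i}^2A$. Then*
$$\varepsilon\le\frac1{\sqrt k}\Big(7+\frac{\Delta A}k\Big).$$

*Proof.* Fix $1\le j\le k-1$. Let $\Gamma_j$ be the covariance matrix of $x$ under $\langle\cdot\rangle_j$, and set
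$$W=x\cdot\Big(\frac{z_{j+1}}{r_{j+1}}-\frac{z_j}{r_j}\Big).$$
For a fixed unit vector $e$, let $\partial$ move $z_{j+1}$ with velocity $e/r_{j+1}$ and $z_j$ with velocity $-e/r_j$. For $l>j$, the variable $X_l$ depends on these vectors only through $r_jz_j+r_{j+1}z_{j+1}$, which does not move. For $l<j$ it does not depend on them. So only $X_j$ moves, and only through $z_j$. From (3) and (6),
$$\partial\log\rho=\frac{e\cdot x_j}k,\qquad\partial^2\log\rho\le-\frac{j+1}{k^2}\,e\cdot\Gamma_je.\tag{9}$$
Under $\mathbb P$ the spin is independent of the Gaussians. We may therefore freeze it, take $e=x$, and integrate by parts along $\partial$.

*Fluctuations given $\mathcal F_j$.* Two integrations by parts give
$$0\le\langle W^2\rangle=\frac1{r_j^2}+\frac1{r_{j+1}^2}+\big\langle(\partial\log\rho)^2+\partial^2\log\rho\big\rangle\le\frac{2-(j+1)\langle x\cdot\Gamma_jx\rangle}{k^2}.$$
Now $\langle x\cdot\Gamma_jx\rangle_j=\operatorname{tr}\Gamma_j^2+x_j\cdot\Gamma_jx_j$. Expanding $x$ and $x'$ around $x_j$, we obtain
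$$\big\langle(x\cdot x'-|x_j|^2)^2\big\rangle^{(j)}=\big\langle\operatorname{tr}\Gamma_j^2+2x_j\cdot\Gamma_jx_j\big\rangle\le2\langle x\cdot\Gamma_jx\rangle\le\frac4{j+1}.\tag{10}$$

*Fluctuations of $|x_j|^2$.* Put $Y_j=\langle|x_j|^2\rangle_{j-1}$, whose mean is $\bar q_j$. One integration by parts conditional on $\mathcal F_{j-1}$ gives
$$k\langle W\rangle_{j-1}=\langle x\cdot x_j\rangle_{j-1}=Y_j .$$
By (6) at level zero, $\operatorname{Var}(z_i\cdot x)\le k\,\partial_{r_i}^2A$ for each $i$. Therefore
$$\operatorname{Var}(Y_j)\le k^2\operatorname{Var}(W)\le2k^{-3}\Delta A .$$
The same bound holds for $Y_k=1$. Jensen's inequality gives $|x_j|^2\le Y_{j+1}$, and the difference has mean $\bar q_{j+1}-\bar q_j$. Comparing $|x_j|^2$ successively with $Y_{j+1}$, $\bar q_{j+1}$ and $\bar q_j$ yields
$$\Big\langle\big||x_j|^2-\bar q_j\big|\Big\rangle\le2(\bar q_{j+1}-\bar q_j)+k^{-3/2}\sqrt{2\Delta A}.\tag{11}$$

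Add the square root of (10) to (11), sum over $j$, and divide by $k$. Since $\sqrt{2a}\le1+a$,
$$\varepsilon\le4k^{-1/2}+2k^{-1}+k^{-3/2}(1+\Delta A).$$
This implies the claim. ∎

## 3 The single-pattern value and fresh patterns

For a quantile vector $q$, let $\xi=\sum_{j=1}^k\sqrt{q_j-q_{j-1}}\,\xi_j$, where $\xi_j$ is a standard Gaussian at level $j$. We call $\xi$ a *$q$-field*. Part (b) of the next lemma is the usual control representation [2, 3].

**Lemma 3.** *Let $f$ be any regular function.*

*(a) $V_f$ is nondecreasing in $m$, and $|V_f(m)-V_f(\tilde m)|\le\frac32\|f'\|^2\int_0^1|m-\tilde m|$.*

*(b) If $\xi$ is a $q$-field, then $\mathcal E(f(\xi))=V_f(m_q)$.*

*Proof.* (a) Suppose $m\le\tilde m$, and let $v$ be a control for $m$. The control $(m/\tilde m)v$ for $\tilde m$, with $0/0=0$, has the same drift and no greater cost. This proves monotonicity.

Let $L=\|f'\|$, and let $\bar v$ be the projection of $v$ onto $[-L,L]$. Passing to $\bar v$ loses at most $L\int m|v-\bar v|$ in reward and saves at least that much in cost. So we may assume $|v|\le L$. The payoffs of such a control under $m$ and $\tilde m$ differ by at most $\frac32L^2\int|m-\tilde m|$.

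(b) Set $U(1,\cdot)=f$ and, for $q_{j-1}\le t\le q_j$,
$$U(t,u)=\frac1{\zeta_j}\log\mathbb E\exp\big(\zeta_jU(q_j,u+\sqrt{q_j-t}\,G)\big).$$
Then $U(0,0)=\mathcal E(f(\xi))$. The derivatives $U_u$ and $U_{uu}$ are bounded, and $U_t+\frac12U_{uu}+\frac12m_qU_u^2=0$ on each interval. Let $Y_t=B_t+\int_0^tm_qv$. By Itô's formula, the payoff of $v$ equals
$$U(0,0)-\frac12\mathbb E\int_0^1m_q(t)\big(v_t-U_u(t,Y_t)\big)^2dt .$$
The feedback $v_t=U_u(t,Y_t)$ is bounded and Lipschitz in space. It therefore defines an admissible control, which attains $U(0,0)$. ∎

Now let $X$ have the form (5), and let $f_1,\dots,f_d$ be regular. Take fresh patterns $\hat g^a$ and fresh $q$-fields $\xi^a$. Here *fresh* means independent of each other and of all variables in $X$. For $0\le t\le1$ put
$$u_a=\sqrt t\,\hat g^a\cdot x+\sqrt{1-t}\,\xi^a,\qquad X^t=X+\sum_{a\le d}f_a(u_a),\qquad y=\big(f_a'(u_a)\big)_{a\le d}.$$

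**Lemma 4** (Interpolation). *The function $t\mapsto\mathcal E(X^t)$ is $C^1$ on $[0,1]$. With brackets taken for $X^t$,*
$$\frac d{dt}\mathcal E(X^t)=-\frac1{2k}\sum_{j=1}^{k-1}\big\langle(x\cdot x'-q_j)\,y\cdot y'\big\rangle^{(j)} .$$

*Proof.* For $0<t<1$, (6) gives the derivative as
$$\frac12\sum_a\Big(\frac{\langle y_a\,\hat g^a\cdot x\rangle}{\sqrt t}-\frac{\langle y_a\xi^a\rangle}{\sqrt{1-t}}\Big).$$
Apply (7), using $|x|=1$ and $\sum_{i\le j}(q_i-q_{i-1})=q_j$:
$$\frac{\langle y_a\,\hat g^a\cdot x\rangle}{\sqrt t}=\langle f_a''(u_a)+y_a^2\rangle-\frac1k\sum_{j=1}^{k-1}\langle(x\cdot x')\,y_ay_a'\rangle^{(j)},$$
$$\frac{\langle y_a\xi^a\rangle}{\sqrt{1-t}}=\langle f_a''(u_a)+y_a^2\rangle-\frac1k\sum_{j=1}^{k-1}q_j\langle y_ay_a'\rangle^{(j)}.$$
Subtracting proves the formula on $(0,1)$. Both $\mathcal E(X^t)$ and the right side of the formula are continuous on $[0,1]$, by dominated convergence. This covers the endpoints. ∎

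**Corollary 5** (Fresh patterns). *Let $\bar q$ and $\varepsilon$ be those of $X$. Then*
$$\Big|\mathcal E\Big(X+\sum_{a\le d}f_a(\hat g^a\cdot x)\Big)-\mathcal E(X)-\sum_{a\le d}V_{f_a}(m_{\bar q})\Big|\le C\varepsilon,$$
*where $C$ depends only on $f_1,\dots,f_d$.*

*Proof.* Use Lemma 4 with $q=\bar q$. By additivity and Lemma 3(b),
$$\mathcal E(X^0)=\mathcal E(X)+\sum_aV_{f_a}(m_{\bar q}).$$
Let $b=\sum_a\|f_a\|$, so that $|X^t-X|\le b$. By (3), passing from $X$ to $X^t$ changes each $\log\rho_j$ by at most $2b$. The pair densities $\rho\rho'/\rho_j$ thus change by a factor of at most $e^{6b}$. Hence the derivative in Lemma 4 has absolute value at most $\frac12e^{6b}\varepsilon\sum_a\|f_a'\|^2$. ∎

## 4 The spherical linear-field bound

From now on $N\ge4$. Under $\sigma_N$, one coordinate has density $\kappa_N(1-s^2)^{(N-3)/2}$ on $[-1,1]$, where
$$\kappa_N=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}\sim\sqrt{\frac N{2\pi}} .$$

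**Proposition 6.** *If $S(m_q)<\infty$, then for all $r\in[0,\infty)^k$,*
$$\mathcal E\Big(\sum_ir_iz_i\cdot x\Big)\le NS(m_q)+\log(2\kappa_N)+\frac12\sum_i\Big(c_i(q)+\frac3{N-3}\Big)r_i^2 .$$

*Proof.* Write $n=N-3$ and $D=D_{m_q}$. For $y,z\in\mathbb R^N$ with $|y|<1$, define
$$I(y)=\frac n2\int_0^{|y|^2}\frac{dt}{D(t)},\qquad\Phi(z)=\sup_{|y|<1}\{z\cdot y-I(y)\}.$$
The integrand of $S$ is nonnegative, so $I(y)\le nS(m_q)-\frac n2\log(1-|y|^2)$. Bounding the one-coordinate integral by twice the maximum of its integrand gives
$$\log\int e^{z\cdot x}d\sigma_N(x)\le\log(2\kappa_N)+nS(m_q)+\Phi(z).\tag{12}$$

On $[0,1)$, the function $D$ is piecewise linear and decreasing, with $0<D(t)\le1-t$. Hence $\nabla I(y)=ny/D(|y|^2)$ maps the open unit ball bijectively onto $\mathbb R^N$. Outside finitely many spheres,
$$\nabla^2I(y)\succeq\frac n{D(|y|^2)}\,\mathrm{Id}\succeq n\,\mathrm{Id}.$$
Therefore $\nabla\Phi=(\nabla I)^{-1}$ is bounded and Lipschitz, and almost everywhere
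$$\Delta\Phi\le\frac NnD(|\nabla\Phi|^2)\le D(|\nabla\Phi|^2)+\frac3n .$$
By (1), $D(t)+\zeta_it\le c_i(q)$ for all $t\in[0,1]$. It follows that, almost everywhere,
$$\Delta e^{\zeta_i\Phi}\le\zeta_i\Big(c_i(q)+\frac3n\Big)e^{\zeta_i\Phi}.$$
The function $e^{\zeta_i\Phi}$ has a locally Lipschitz gradient, and its derivatives up to order two grow at most exponentially. The heat equation and Gronwall's inequality therefore give
$$\frac1{\zeta_i}\log\mathbb E\,e^{\zeta_i\Phi(z+r_iz_i)}\le\Phi(z)+\frac12\Big(c_i(q)+\frac3n\Big)r_i^2 .$$
In (2), integrate the spin by (12), and then apply this inequality for $i=k,\dots,1$. The result follows because $\Phi(0)=0$. ∎

## 5 The upper bound

Fix $m\in\mathcal U$ with $S(m)<\infty$, fix $k$, and let $q$ be the rounding of $m$. Then $S(m_q)\le S(m)$. Take $N$ so large that $3/(N-3)\le1/(2k)$, and write $M=M_N$. With independent $q$-fields $\xi^a$, set
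$$A(t,r)=\mathcal E\Big(\sum_{a\le M}f\big(\sqrt t\,g^a\cdot x+\sqrt{1-t}\,\xi^a\big)+\sum_ir_iz_i\cdot x\Big).$$
Put $\lambda=(6\alpha\|f'\|^2+1)/\sqrt k$. On $[0,1]\times(0,\infty)^k$ consider
$$J(t,r)=A(t,r)-\lambda Nt-\frac12\sum_i\Big(c_i(q)+\frac1k\Big)r_i^2+k^6\sum_i\log r_i .$$
Additivity, Lemma 3(b) and Proposition 6 give
$$J(0,r)\le MV_f(m_q)+NS(m)+\log(2\kappa_N)+\sum_i\Big(k^6\log r_i-\frac{r_i^2}{4k}\Big).\tag{13}$$
Moreover $J(t,r)\le J(0,r)+2M\|f\|$. So $J\to-\infty$ as any $r_i$ tends to $0$ or $\infty$, and $J$ attains its maximum.

**Every maximizer has $t=0$.** Evaluate all quantities at a maximizer. By (8), the condition $\partial_{r_i}J=0$ says that
$$\frac{k^6}{r_i^2}=c_i(q)+\frac1k-c_i(\bar q).$$
The left side is positive, and by (1) the right side is at most one. Hence
$$r_i\ge k^3,\qquad c_i(\bar q)-c_i(q)\le\frac1k.\tag{14}$$
The condition $\partial_{r_i}^2J\le0$ gives $\partial_{r_i}^2A\le c_i(q)+1/k+k^6/r_i^2\le3$. Lemma 2 now yields $\varepsilon\le10/\sqrt k$.

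In the notation of Lemma 4, let $b_j=\langle y\cdot y'\rangle^{(j)}$ for $j\ge1$, and let $b_0=0$. By (4), the $b_j$ are nondecreasing and at most $M\|f'\|^2$. Summation by parts and (14) give
$$\frac1k\sum_{j=1}^{k-1}(q_j-\bar q_j)b_j=\sum_{i=1}^{k-1}(b_i-b_{i-1})\big(c_i(\bar q)-c_i(q)\big)\le\frac{M\|f'\|^2}k .$$
In Lemma 4, split $x\cdot x'-q_j$ into $x\cdot x'-\bar q_j$ and $\bar q_j-q_j$. We obtain
$$\partial_tA\le\frac{M\|f'\|^2}2\Big(\varepsilon+\frac1k\Big)<\lambda N.$$
Thus $\partial_tJ<0$ at the maximizer, which is possible only at $t=0$.

**Conclusion.** Let $\mathbf 1=(1,\dots,1)$. Jensen's inequality and (8) give
$$\mathbb E\log Z_N\le k\log\mathbb EZ_N^{1/k}=A(1,0)\le A(1,\mathbf 1)\le\sup_rJ(0,r)+\lambda N+k .$$
The last sum in (13) is bounded above in terms of $k$ alone. Therefore
$$\limsup_N\mathbb Ep_N\le\alpha V_f(m_q)+S(m)+\lambda.$$
Let $k\to\infty$, using Lemma 3(a), and take the infimum over $m$. This proves $\limsup_N\mathbb Ep_N\le P$.

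## 6 Hyperplane sections and the spherical entropy

In dimension $N$, write
$$X_{N,M}=\sum_{a\le M}f(g^a\cdot x)+\sum_ir_iz_i\cdot x,\qquad A_{N,M}(r)=\mathcal E(X_{N,M}).$$
For $\eta>0$, let $\gamma_\eta$ be the centered Gaussian density of variance $\eta$, and put
$$\psi_\eta(u)=\log\big(\sqrt{2\pi(1+\eta)}\,\gamma_\eta(u)\big)=\frac12\log\frac{1+\eta}\eta-\frac{u^2}{2\eta}.$$
A pattern with this potential is a soft linear constraint. Let $\Psi$ be the set of regular functions $\psi$ such that $\psi\ge\psi_\eta$ for some $\eta>0$.

**Lemma 7** (Removing a dimension). *For all $\psi\in\Psi$, $M$ and $r$, and for a fresh pattern $\hat g$,*
$$A_{N-1,M}(r)\le\mathcal E\big(X_{N,M}+\psi(\hat g\cdot x)\big)+e_N,\qquad e_N:=\frac12\log\frac N{2\pi\kappa_N^2}\to0 .$$

*Proof.* For a finite measure $\nu$ on the sphere, let $\mathcal N(\nu)$ be the value of $\exp\mathcal E(X_{N,M})$ when the spin is integrated against $\nu$. Explicitly, start from $\int e^{X_{N,M}}d\nu$, and apply the power mean $F\mapsto(\mathbb EF^{\zeta_j})^{1/\zeta_j}$ in the Gaussians of level $j$, for $j=k,\dots,1$.

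The functional $\mathcal N$ is monotone and homogeneous of degree one. All exponents are at most one, so the reverse Minkowski inequality applies at each level. It gives
$$\mathcal N\Big(\int\nu_\theta\,d\pi(\theta)\Big)\ge\int\mathcal N(\nu_\theta)\,d\pi(\theta)\tag{15}$$
for any mixture of measures.

For $\theta\ne0$, let $\sigma^\theta$ be the uniform probability on the unit sphere of $\theta^\perp$. The projections of the $g^a$ and $z_i$ onto $\theta^\perp$ are standard Gaussian vectors there. Hence $\mathcal N(\sigma^\theta)=\exp A_{N-1,M}(r)$.

Choose $\eta$ with $\psi\ge\psi_\eta$. Fix $\hat g$ and put $\theta=\hat g+\sqrt\eta\,h$, where $h$ is an independent standard Gaussian vector. We claim that
$$\gamma_\eta(\hat g\cdot x)\,\sigma_N(dx)=\mathbb E_h\Big[\frac{\kappa_N}{|\theta|}\,\sigma^\theta(dx)\Big].\tag{16}$$
Indeed, $\mathbb E_h\gamma_\delta(\theta\cdot x)=\gamma_{\eta+\delta}(\hat g\cdot x)$ for $\delta>0$. Under $\sigma_N$, the density of $\theta\cdot x$ is maximal at zero, where it equals $\kappa_N/|\theta|$. So the measure $\gamma_\delta(\theta\cdot x)\sigma_N(dx)$ has mass at most $\kappa_N/|\theta|$, and it converges weakly to $\kappa_N\sigma^\theta/|\theta|$ as $\delta\downarrow0$. Since $\mathbb E_h|\theta|^{-1}<\infty$, dominated convergence proves (16).

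By (15) and (16),
$$\mathcal N\big(e^{\psi(\hat g\cdot x)}\sigma_N\big)\ge e^{A_{N-1,M}(r)}\,\mathbb E_h\frac{\kappa_N\sqrt{2\pi(1+\eta)}}{|\theta|}.$$
The pattern $\hat g$ lies at level 1. Jensen's inequality therefore gives
$$\mathcal E\big(X_{N,M}+\psi(\hat g\cdot x)\big)=k\log\mathbb E_{\hat g}\Big[\mathcal N\big(e^{\psi(\hat g\cdot x)}\sigma_N\big)^{1/k}\Big]\ge A_{N-1,M}(r)+\mathbb E\log\frac{\kappa_N\sqrt{2\pi(1+\eta)}}{|\theta|}.$$
Finally, $\mathbb E\log|\theta|\le\frac12\log\mathbb E|\theta|^2=\frac12\log(N(1+\eta))$. ∎

**Lemma 8** (The cost of a linear constraint). *For every $m\in\mathcal U$,*
$$S(m)\le\sup_{\psi\in\Psi}\{-V_\psi(m)\}.$$

*Proof.* Fix $\eta$ and $k$. Let $q$ be the rounding of $m$, let $D=D_{m_q}$, and let $\xi$ be a $q$-field. The functions $\psi^n=\log(e^{\psi_\eta}+1/n)$ belong to $\Psi$ and decrease to $\psi_\eta$. By Lemma 3, and dominated convergence at each level,
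$$V_{\psi^n}(m)\le V_{\psi^n}(m_q)=\mathcal E(\psi^n(\xi))\ \downarrow\ \mathcal E(\psi_\eta(\xi)).$$
To compute the limit, use the Gaussian integral
$$\frac1\zeta\log\mathbb E\exp\Big(-\frac{\zeta(u+\sqrt\delta\,G)^2}{2b}\Big)=-\frac{u^2}{2(b+\zeta\delta)}-\frac12\int_0^\delta\frac{ds}{b+\zeta s}.$$
At level $j$ take $\zeta=\zeta_j$, $\delta=q_j-q_{j-1}$ and $b=\eta+D(q_j)$. Then $b+\zeta\delta=\eta+D(q_{j-1})$, so the steps iterate. They give
$$-\mathcal E(\psi_\eta(\xi))=\frac12\int_0^1\Big(\frac1{D(t)+\eta}-\frac1{1-t+\eta}\Big)dt .$$
As $k\to\infty$, $D$ tends uniformly to $D_m$. The integrand is nonnegative, so Fatou's lemma as $\eta\downarrow0$ completes the proof. ∎

## 7 The cavity lower bound

### 7.1 The increment inequality

The number $P$ is finite, because $|V_f|\le\|f\|$, $S\ge0$, and $S$ vanishes at $m\equiv1$. Fix $P'<P$. By Lemma 8, the sets
$$\{m\in\mathcal U:\ \alpha V_f(m)-V_\psi(m)>P'\},\qquad\psi\in\Psi,$$
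cover $\mathcal U$. They are open for the $L^1$ distance, by Lemma 3(a). The space $\mathcal U$ is compact for this distance, by Helly's selection theorem. So a finite family $\Psi_0\subset\Psi$ already gives a cover. This family does not depend on $k$.

Fix $k$ and $r\in[k^3,2k^3]^k$. Extend $A_{N,M}(r)$ to real $M\ge0$ by linear interpolation, and put $a_N(r)=A_{N,\alpha N}(r)$.

Given $N$, take $M=\lfloor\alpha(N-1)\rfloor$. Let $\bar q$ and $\varepsilon$ be those of $X_{N,M}$, and write $m=m_{\bar q}$. Choose $\psi\in\Psi_0$ with $\alpha V_f(m)-V_\psi(m)>P'$. For integers $0\le d\le\alpha+2$, we have
$$\begin{aligned}A_{N,M+d}&\ge A_{N,M}+dV_f(m)-C\varepsilon,\\ A_{N-1,M+d}&\le A_{N,M}+dV_f(m)+V_\psi(m)+C\varepsilon+e_N .\end{aligned}$$
The first line is Corollary 5. The second is Lemma 7 followed by Corollary 5, applied to $X_{N,M}$ with $d$ copies of $f$ and one of $\psi$. The constant $C$ depends only on $\alpha$, $f$ and $\Psi_0$.

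The right sides are affine in $d$, so both inequalities hold for real $d\in[0,\alpha+1]$. Take $d=\alpha N-M$ in the first and $d=\alpha(N-1)-M$ in the second. Subtracting, and applying Lemma 2, we find
$$a_N(r)-a_{N-1}(r)\ge P'-\frac{2C}{\sqrt k}\Big(7+\frac{\Delta A_{N,M}(r)}k\Big)-e_N.\tag{17}$$

### 7.2 Averaging and telescoping

Let $\bar a_N$ be the average of $a_N(r)$ over the cube $[k^3,2k^3]^k$. By (8), $0\le\partial_{r_i}A_{N,M}\le2k^3$ on this cube. Hence each $\partial_{r_i}^2A_{N,M}$ has average at most 2. Averaging (17) and summing over $N$ gives
$$\liminf_N\frac{\bar a_N}N\ge P'-\frac{18C}{\sqrt k}.\tag{18}$$

It remains to compare $\bar a_N$ with $\mathbb E\log Z_N$. We use the bounded differences inequality [15]: if a function $F$ of $M$ independent variables changes by at most $c$ when one variable is changed, then $\log\mathbb Ee^{s(F-\mathbb EF)}\le Mc^2s^2/8$ for all real $s$. For $F=\log Z_N$ we may take $c=2\|f\|$, so
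$$\log\mathbb Ee^{s(\log Z_N-\mathbb E\log Z_N)}\le\tfrac12\alpha N\|f\|^2s^2.\tag{19}$$
By (8), the field contributes at most $|r|^2/2\le2k^7$ to $a_N(r)$. The fractional pattern contributes at most $\|f\|$. Using (19) with $s=1/k$, we get
$$\bar a_N\le k\log\mathbb EZ_N^{1/k}+2k^7+\|f\|\le\mathbb E\log Z_N+\frac{\alpha N\|f\|^2}{2k}+2k^7+\|f\|.$$
Together with (18), this yields
$$\liminf_N\mathbb Ep_N\ge P'-\frac{18C}{\sqrt k}-\frac{\alpha\|f\|^2}{2k}.$$
Let $k\to\infty$ and then $P'\uparrow P$. With Section 5, this proves $\mathbb Ep_N\to P$ for regular $f$.

## 8 Bounded continuous potentials and concentration

Let $f$ be bounded and continuous, and put $K=\|f\|$. The convolutions $f_n=f*\gamma_{1/n}$ are regular, are bounded by $K$, and converge to $f$ locally uniformly.

Replace $f$ by $f_n$ one pattern at a time. When pattern $g$ is treated, let $\mu$ be the Gibbs measure of the other patterns. The change in $\log Z_N$ satisfies
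$$\Big|\log\int e^{f_n(g\cdot x)}d\mu-\log\int e^{f(g\cdot x)}d\mu\Big|\le e^{2K}\int|f_n-f|(g\cdot x)\,d\mu .$$
Since $g$ is independent of $\mu$, the two expected pressures differ by at most $\alpha e^{2K}\,\mathbb E|f_n-f|(G)$. This tends to zero, uniformly in $N$.

For both $V_f$ and $V_{f_n}$, a control with $\mathbb E\int mv^2>4K$ does worse than $v=0$. For every other control, Cauchy–Schwarz gives $\mathbb E(B_1+\int mv)^2\le2+8K$. Hence, for every $L>0$,
$$\sup_{m\in\mathcal U}|V_{f_n}(m)-V_f(m)|\le\sup_{|u|\le L}|f_n(u)-f(u)|+\frac{2K(2+8K)}{L^2}.$$
Letting $n\to\infty$ and then $L\to\infty$ shows that the variational infima for $f_n$ converge to $P$. Therefore $\mathbb Ep_N\to P$.

Finally, (19) uses only the boundedness of $f$. By the exponential Markov inequality, it implies that $p_N-\mathbb Ep_N\to0$ in probability. This proves Theorem 1. ∎
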